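\documentclass{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\allowdisplaybreaks

\begin{document}

\title[Memory and the starting point]{Self-similar Gaussian processes: how memory depends on the starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G18, 60G15, 60G22, 11L07}
\keywords{Gaussian Volterra process, self-similarity, long- and short-range dependence, Lamperti transform, exponential sums}

\begin{abstract}
A continuous zero-mean $\rho$-self-similar Gaussian process $X$, $\rho>0$, has short memory from a point $k$ if $\sum_n|\cov(X_k,X_{n+1}-X_n)|<\infty$. We show that this property can depend on $k$, even for Volterra processes. It does not depend on $k$ if the spectral measure of the Lamperti transform has a finite moment of order $\rho+1$, and this moment condition is sharp. Suppose instead that the spectral tail is $O(Q^{-2\lambda})$, where $\lambda\ge\frac12$ and $\mu=\rho+1-2\lambda>0$, and that the memory from $1$ is short. If $\mu\le1/(2\lambda+2)$, the largest possible growth exponent of the partial sums from another point is exactly $\mu/2$. For larger $\mu$ we obtain upper and lower bounds that do not coincide. Without regularity assumptions, the sets of short-memory points are exactly the $F_\sigma$ sets closed under division by positive integers.
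\end{abstract}

\maketitle

\section{Introduction}

Long and short memory are usually explained by the example of the fractional Brownian motion $B^H$, $0<H<1$. For this process the series $\sum_n|\cov(B^H_1,B^H_{n+1}-B^H_n)|$ diverges if $H>\frac12$ and converges otherwise. Many of its generalizations remain self-similar but lose the stationarity of increments. One of them is the Volterra process of Mishura and Shklyar \cite{MS},
\begin{equation}\label{eq:power}
X_t=\int_0^t s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du\,dW_s ,
\end{equation}
where $\alpha>-\frac12$, $\gamma>-1$ and $\alpha+\beta+\gamma>-\frac32$. Mishura, Ralchenko and Shklyar \cite{MRS} measure the memory of such processes by the same series. Put
\[
D_N(k)=\sum_{n=1}^N|\cov(X_k,X_{n+1}-X_n)|,\qquad
\mathcal S(X)=\{k>0: D_\infty(k)<\infty\}.
\]
They call $X$ short-range dependent if $1\in\mathcal S(X)$, and prove that \eqref{eq:power} has this property if and only if $\beta+\gamma<-1$. Later work on this process concerns small balls \cite{TWY} and statistical inference \cite{MRY}.

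The point $k=1$ is arbitrary, and \cite[Remark~3.2]{MRS} asserts that for a self-similar process its choice makes no difference. This is true for \eqref{eq:power}, whose increments are positively correlated, so that the sums telescope. Thus the theorems of \cite{MRS} are not affected by what follows. In general, however, scaling only turns a change of the starting point into a change of the sampling step, and the assertion fails. For example, for small $\eps>0$ there is a self-similar Volterra process with
\begin{equation}\label{eq:explicit}
\ME X_sX_t=s+\eps\,\frac{s^2}{t}\sin^2\frac{\pi t}{s},\qquad 0<s\le t .
\end{equation}
Here $X_1$ is independent of all the increments $X_{n+1}-X_n$, $n\ge1$, whereas $D_N(2)\sim4\eps\log N$.

Our aim is to determine how far the dichotomy of \cite{MRS} extends and how badly it fails beyond that range. Let $X$ be a continuous zero-mean $\rho$-self-similar Gaussian process, $\rho>0$, and let $F$ be the spectral measure of its Lamperti transform. We prove that the starting point is irrelevant if $\int|\tau|^{\rho+1}F(d\tau)<\infty$, and that no weight of smaller order can replace $|\tau|^{\rho+1}$.

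Below this threshold, short memory from one point still restricts the memory from the others. Suppose, for instance, that $X$ has the scaling and regularity of $B^H$, that is, $\rho=H$ and $\ME(X_t-X_s)^2\le C|t-s|^{2H}$. If $1/\sqrt2\le H<1$, then
\[
D_\infty(1)<\infty\quad\Longrightarrow\quad D_N(k)\le N^{(1-H)/2+o(1)}\ \text{ for all }k>0,
\]
and the exponent $(1-H)/2$ is attained. If only continuity is assumed, the memory can be short from every $k\le1$ and long from every $k>1$. In this case we describe all possible sets $\mathcal S(X)$.

We know of no earlier study of these questions. The closest work concerns the series $\sum_n g(nx)$ with $g\ge0$. Buczolich and Mauldin \cite{BM} showed that it may converge almost everywhere on one interval and diverge on another. From their construction we take the idea of applying Kronecker's theorem to the logarithms of primes. We assemble examples from intervals much as in \cite{BMV}. Buczolich, Kahane and Mauldin \cite{BKM} proved that, for continuous $g$ vanishing at infinity, convergence on an interval implies convergence almost everywhere. Our series is instead the variation of a covariance along a progression. For it the analogous statement turns out to be false in general and true under a H\"older condition. The remaining examples rest on the classical aliasing effect.

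Section~\ref{s:2} establishes the sharp moment condition. Section~\ref{s:3} contains the bounds for the growth of $D_N(k)$, and Section~\ref{s:4} describes the sets $\mathcal S(X)$. A method of constructing covariances is given in Appendix~\ref{s:A}, and the deterministic estimates that we need are gathered in Appendix~\ref{s:B}.

\section{A sharp condition for independence of the starting point}\label{s:2}

Fix $\rho>0$. Let $\mathcal G_\rho$ be the class of zero-mean $\rho$-self-similar Gaussian processes on $[0,\infty)$ with continuous paths. Let $\mathcal V_\rho\subset\mathcal G_\rho$ consist of the Volterra processes
\[
X_t=t^{\rho-1/2}\int_0^tG(s/t)\,dW_s,\qquad G\in L^2(0,1).
\]
For $X\in\mathcal G_\rho$ the process $Y_s=e^{-\rho s}X_{e^s}$ is stationary \cite{Lamperti}. Its spectral measure $F$ is finite and symmetric, and
\[
f(t)\coloneqq\ME X_1X_t=t^\rho R(t),\qquad R(t)=\int t^{i\tau}F(d\tau).
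\]
For a function $g$, a step $h>0$ and an interval $J$, write
\[
V_h(g;J)=\sum_{n\ge1:\ [nh,nh+h]\subset J}|g(nh+h)-g(nh)|,\qquad V_h(g)=V_h(g;(0,\infty)).
\]
By self-similarity and the triangle inequality,
\begin{equation}\label{eq:DV}
D_N(k)=k^{2\rho}\,V_{1/k}\bigl(f;(0,(N+1)/k]\bigr),\qquad V_{jh}(f)\le V_h(f)\quad(j\in\N).
\end{equation}

\begin{definition}
A process $X\in\mathcal G_\rho$ is \emph{$\lambda$-regular}, $\lambda>0$, if $F(|\tau|>Q)=O(Q^{-2\lambda})$ as $Q\to\infty$.
\end{definition}

For $\lambda<1$ this is the usual spectral form of the condition $\ME(X_t-X_s)^2\le C|t-s|^{2\lambda}$, $s,t\in[1,2]$.

Throughout, $\kappa$ is a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The function $\phi\in C_c^\infty((0,1))$ satisfies $0\le\phi\le1$ and equals $1$ on $[\frac13,\frac23]$. Positive constants $C,c$ may depend on the process, on the step $h$ and on other fixed parameters.

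\begin{thm}\label{thm:threshold}
\leavevmode
\begin{enumerate}[(i)]
\item If $X\in\mathcal G_\rho$ and $\int|\tau|^{\rho+1}F(d\tau)<\infty$, then $\mathcal S(X)$ is either empty or equal to $(0,\infty)$.
\item Let $w\ge0$ be a locally bounded Borel function with $w(\tau)=o(|\tau|^{\rho+1})$ as $|\tau|\to\infty$. There is a $\frac{\rho+1}2$-regular $X\in\mathcal V_\rho$ such that $\int w\,dF<\infty$ and $\mathcal S(X)=\{1,\frac12,\frac13,\dots\}$.
\end{enumerate}
\end{thm}

All our constructions use the functions
\[
P_{T,\delta,\tau}(t)=\phi\bigl(\delta^{-1}\log(t/T)\bigr)\,t^{i\tau},\qquad T\ge3,\quad0<\delta\le1,
\]
which are supported in $(T,Te^\delta)$. In the terminology of Appendix~\ref{s:A}, such a function is a packet of mass $CT^{-\rho}$, width $1/\delta$ and centre $\tau$. When $\tau=2\pi T$, its oscillation is almost invisible on the integers.

\begin{lemma}\label{l:alias}
Let $P=P_{T,\delta,2\pi T}$ and $\widetilde P(t)=e^{-2\pi it}P(t)$, where $\delta^2T\ge1$. Then $V_1(P)\le C\delta^2T$. For every $h\notin\N$ there is $c>0$ such that, if $\delta\le c$ and $\delta^2T\ge1/c$, then
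\[
V_h\bigl(\re P;[T,Te^\delta]\bigr)\ge c\delta T,\qquad
V_h\bigl(\re(P-\widetilde P);[T,Te^\delta]\bigr)\ge c\delta T .
\]
\end{lemma}

\begin{proof}
On the support, $|\widetilde P'(t)|\le C/(\delta T)+2\pi|T/t-1|\le C\delta$. Hence $V_h(\widetilde P)\le C\delta^2T$ for all $h$. Since $P=\widetilde P$ on $\N$, the first claim follows.

Let $z=e^{2\pi ih}-1\ne0$. Then $P(t+h)-P(t)=zP(t)+O(\delta)$. By Lemma~\ref{l:sums}\,(a) and (b) with $\sigma=4\pi T$,
\[
\sum_n(\re zP(nh))^2=\frac{|z|^2}2\sum_n|P(nh)|^2+\frac12\re\Bigl(z^2\sum_nP(nh)^2\Bigr)\ge c_1\delta T-C\sqrt T .
\]
As $|zP|\le2$, each of the two variations is at least $\frac12c_1\delta T-C\sqrt T-C\delta^2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Consider the real function $g(t)=\int\kappa(\tau/t)\,t^{\rho+i\tau}F(d\tau)$. For every $h>0$,
\[
\sum_n|f(nh)-g(nh)|\le\sum_n(nh)^\rho F(|\tau|>nh)\le\frac1h\int|\tau|^{\rho+1}F(d\tau)<\infty .
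\]
Fix an integer $m>\rho+1$. The $m$th derivative of $t\mapsto\kappa(\tau/t)t^{\rho+i\tau}$ vanishes for $t<|\tau|/2$ and is bounded by $C(1+|\tau|)^mt^{\rho-m}$. Therefore
\[
\int_1^\infty|g^{(m)}(t)|\,dt\le C\int(1+|\tau|)^{\rho+1}F(d\tau)<\infty .
\]
By Lemma~\ref{l:interp}, $V_h(g)$ is finite if and only if $\int_1^\infty|g'|<\infty$. The same criterion therefore holds for $V_h(f)$, and it does not involve $h$.

(ii) Take $T_j\ge3j^3$ with $T_{j+1}\ge4T_j$. The packets $q_j=T_j^{-1}P_{T_j,1/j,2\pi T_j}$ have masses $CT_j^{-\rho-1}$. Lemma~\ref{l:realize} gives a $\frac{\rho+1}2$-regular $X\in\mathcal V_\rho$ with $f=\re\sum_jq_j$ on $[3,\infty)$. By \eqref{eq:density}, the $j$th packet contributes at most
\[
CT_j^{-\rho-1}\sum_\pm\int w(\pm2\pi T_j+jx)\,\psi(x)\,dx
\]
to $\int w\,dF$. For fixed $j$ this tends to $0$ as $T_j\to\infty$, by dominated convergence, so we can make it less than $2^{-j}$.

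Lemma~\ref{l:alias} gives $V_1(f)\le C+C\sum_jj^{-2}<\infty$. For $h\notin\N$ it gives $V_h(f)\ge c\sum_{j\ge j_0(h)}j^{-1}=\infty$. It remains to use \eqref{eq:DV}.
\end{proof}

\begin{remark}
Let us justify \eqref{eq:explicit}. The corresponding spectral density would be
\[
\frac{1}{2\pi(\tau^2+1/4)}+\frac\eps\pi\re\int_1^\infty t^{-5/2+i\tau}\sin^2(\pi t)\,dt .
\]
The integral is bounded, and we check that it is $O(\tau^{-2})$. Split it by a smooth dyadic partition of unity. The piece adjacent to $t=1$ is $O(\tau^{-2})$ by two integrations by parts, since $\sin\pi=0$. On a piece supported in $[U/2,2U]$, expand $\sin^2\pi t$ into exponentials. If $U<|\tau|/100$, the phases have no stationary points, and two integrations by parts give $O(U^{-3/2}\tau^{-2})$. Otherwise the second derivative test \cite[Ch.~VIII, \S1]{Stein} gives $O(U^{-3/2}|\tau|^{-1/2})$. These bounds sum to $O(\tau^{-2})$.

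So for small $\eps$ the density is comparable to $(1+\tau^2)^{-1}$. The stationary process is then continuous, and $X\in\mathcal V_{1/2}$ as in the proof of Lemma~\ref{l:realize}.
\end{remark}

\section{Growth of the memory from another starting point}\label{s:3}

We now pass below the threshold $2\lambda=\rho+1$.

\begin{thm}\label{thm:growth}
Let $\lambda\ge\frac12$ and $\mu\coloneqq\rho+1-2\lambda>0$. Put
\[
b_-=\max\Bigl(\frac\mu2,\ \mu-\frac1{4\lambda+3}\Bigr),\qquad
b_+=\max\Bigl(\frac\mu2,\ \mu-\frac1{4\lambda+4}\Bigr).
\]
\begin{enumerate}[(i)]
\item There is a $\lambda$-regular $X\in\mathcal V_\rho$ with $D_\infty(1)<\infty$ such that, for every $k\notin\{1,\frac12,\frac13,\dots\}$, we have $D_N(k)\ge c(k)N^{b_-}/\log N$ for all large $N$.
\item If $X\in\mathcal G_\rho$ is $\lambda$-regular and $D_\infty(1)<\infty$, then $D_N(k)=O(N^{b_++\eps})$ for all $k>0$ and $\eps>0$.
\end{enumerate}
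In particular, for $\mu\le1/(2\lambda+2)$ the optimal exponent is $\mu/2$.
\end{thm}

\begin{remark}
For $\lambda=\rho=H\in[\frac12,1)$ the last condition reads $H\ge1/\sqrt2$, which gives the statement in the introduction. For $\mu>1/(2\lambda+2)$ we do not determine the optimal exponent. For example, when $\lambda=\rho=\frac12$ it lies between $\frac3{10}$ and $\frac13$. Part~(i) shows that the exponent $\mu/2$ does fail once $\mu>2/(4\lambda+3)$.
\end{remark}

In the rest of this section $\nu=2\lambda\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:growth}\,(i)]
Let $T$ run over the numbers $4^j$, $j\ge j_0$, with $j_0$ large. For each $T$ we construct a block supported in $(T,eT)$. Then we apply Lemma~\ref{l:realize} to all the packets that make up these blocks.

1. Let $\mu\le2/(2\nu+3)$, so that $b_-=\mu/2$. Take $\delta=T^{-\mu/2}/j$ and the block $T^{\mu-1}P_{T,\delta,2\pi T}$. Its mass is $CT^{-\nu}$, so the process is $\lambda$-regular. Since $\mu\le\frac25$, we have $\delta^2T\to\infty$. Lemma~\ref{l:alias} gives $V_1(f)\le C+C\sum_j j^{-2}$. For $h\notin\N$ and large $j$ it gives $V_h(f;[T,eT])\ge cT^{\mu/2}/j$. By \eqref{eq:DV}, this is the claim.

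2. Let $\mu>2/(2\nu+3)$. Put $\delta=T^{-1/(2\nu+3)}$ and $S_l=Te^{l\delta}$ for $0\le l<\lfloor1/\delta\rfloor$. With $P_l=P_{S_l,\delta,2\pi S_l}$, take the block
\[
A\sum_l\epsilon_l(P_l-\widetilde P_l),\qquad A=\frac{T^{\mu-1}\delta}{\sqrt{\log T}},
\]
where the signs $\epsilon_l$ will be chosen below. It vanishes at the integers. By Lemma~\ref{l:alias}, for $h\notin\N$ and large $T$ its real part has $V_h(\,\cdot\,;[T,eT])\ge cAT=cT^{b_-}/\sqrt{\log T}$. So it suffices to check the conditions of Lemma~\ref{l:realize}.

Each $AP_l$ is a packet of mass $C\delta T^{-\nu}$. These masses add up to at most $CT^{-\nu}$, and their square roots to at most $C\delta^{-1/2}T^{-\nu/2}\le CT^{-2/5}$.

We treat $A\sum_l\epsilon_l\widetilde P_l$ as a single packet. The transform \eqref{eq:packet} of $\widetilde P_l$ is
\[
\Lambda_l(\sigma)=\int\phi\Bigl(\frac{s-\log S_l}\delta\Bigr)e^{-\rho s}\exp\bigl(i(2\pi S_ls-2\pi e^s-\sigma s)\bigr)\,ds .
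\]
The first derivative of the phase is $-\sigma+O(\delta T)$, and the higher derivatives are of order $T$. The second derivative test gives $|\Lambda_l|\le CT^{-\rho-1/2}$.

Put $B=\delta T$. For $|\sigma|\ge C_0B$, with $C_0$ large, we integrate by parts $M$ times, where $M$ is the integer fixed in Appendix~\ref{s:A}. Since $\delta B\ge T^{3/5}$, we obtain
\[
\sum_l|\Lambda_l(\sigma)|\le CT^{-\rho}(\delta|\sigma|)^{-M}\le CT^{-\rho-1/2}(|\sigma|/B)^{-M}.
\]
For $|\sigma|\le C_0B$ we use random signs, following Salem and Zygmund. By Hoeffding's inequality and a union bound, some choice of signs gives
\[
\Bigl|\sum_l\epsilon_l\Lambda_l(\sigma)\Bigr|\le CT^{-\rho-1/2}\sqrt{\delta^{-1}\log T}
\]
at the $O(T^2)$ points of a $1/T$-net of this interval. The sum has derivative $O(T^{-\rho}\log T)$, so the bound extends to the whole interval. Thus $A\sum_l\epsilon_l\widetilde P_l$ is a packet with centre $0$, width $B$ and mass $CT^{1/2-\nu}\delta^{3/2}=CB^{-\nu}$. Both $T$ and $B$ grow geometrically in $j$, so Lemma~\ref{l:realize} yields a $\lambda$-regular process.
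\end{proof}

We turn to the upper bound and assume the hypotheses of part~(ii). The idea is that $t^{i\tau}$ can escape detection on the integers only where $\tau/t$ is close to $2\pi\mathbb Z$, and for a given $\tau$ this happens on a small set of times $t$.

Let $T$ be a large power of $2$. The sequence $f(n)$ has bounded variation and is therefore bounded. Hence
\begin{equation}\label{eq:Rvar}
|R(T)|+V_1(R;[T/2,5T])\le CT^{-\rho}.
\end{equation}
Put $\omega=\mu-b_+=\min\bigl(\frac\mu2,\frac1{2\nu+4}\bigr)\le\frac16$, and let $\delta_0\in[T^{-\omega},2T^{-\omega})$ be a power of $2$. Fix $\eps\in(0,\frac14)$ and set
\[
Q_0=T^{1-\eps},\qquad g(t)=\int\kappa(\tau/Q_0)\,t^{i\tau}F(d\tau),\qquad u=R-g .
\]
We write $x\lessapprox y$ if $x\le CT^{C'\eps}y$, where $C'$ depends only on $\nu$, and $C$ does not depend on $T$ or on the variable parameters below.

\begin{lemma}\label{l:main}
For every $h>0$ we have $\sum_{T\le nh\le4T}|u(nh)|\lessapprox\delta_0T^{1-\nu}$.
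\end{lemma}

\begin{proof}
1. \emph{Decomposition.} Define
\[
\eta_1(\tau)=\kappa\Bigl(\frac\tau T\Bigr)-\kappa\Bigl(\frac\tau{Q_0}\Bigr),\qquad
\eta_K(\tau)=\kappa\Bigl(\frac\tau{KT}\Bigr)-\kappa\Bigl(\frac{2\tau}{KT}\Bigr),\quad K=2,4,\dots,\frac1{\delta_0}.
\]
These functions add up to $1-\kappa(\tau/Q_0)$ for $|\tau|\le T/\delta_0$. The remainder contributes at most $CT(T/\delta_0)^{-\nu}\le C\delta_0T^{1-\nu}$ to our sum. We have $0\le\eta_K\le1$, $|\eta_K'|\le C/Q_0$, and
\[
\supp\eta_K\subset\{Q_0\le|\tau|\le2KT\},\qquad F(\supp\eta_K)\lessapprox(KT)^{-\nu}.
\]

Fix $K$, and let $d(x)$ be the distance from $x$ to $2\pi\mathbb Z$. Put $\zeta_1=1-\kappa(d)$, and $\zeta_\delta=\kappa(d/(2\delta))-\kappa(d/\delta)$ for $\delta\le\frac12$. Then
\begin{equation}\label{eq:partition}
1=\kappa\bigl(d/(K\delta_0)\bigr)+\sum_\delta\zeta_\delta,
\end{equation}
where $\delta$ runs over the powers of $2$ in $[K\delta_0,1]$. The function $\zeta_\delta$ is smooth and even, it is supported in $\{\delta\le d\le4\delta\}$, and $|\zeta_\delta^{(j)}|\le C_j\delta^{-j}$. There are $O(\log^2T)$ pairs $(K,\delta)$, so each may be treated separately.

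Divide $[T,4T]$ into intervals $I$ of length $L=\delta T/(100K)\ge\delta_0T/100$. Let $I^*$ be the concentric interval of length $2L$. For $|\tau|\le3KT$, the function $\tau/t$ varies by less than $\delta/4$ on $I^*$. Put
\[
\Omega_I=\Bigl\{\tau\in\supp\eta_K:\ \min_{t\in I^*}d(\tau/t)\le4\delta\Bigr\},\qquad m_I=F(\Omega_I).
\]
If $\tau\in\Omega_I$, then $d(\tau/t)\le5\delta$ throughout $I$. For $|\tau|\ge Q_0$, the substitution $x=\tau/t$ shows that the set $\{t\in[T,4T]:d(\tau/t)\le5\delta\}$ has measure at most $CT^2|\tau|^{-1}\delta(1+|\tau|/T)\lessapprox\delta T$. Therefore
\begin{equation}\label{eq:mass}
\sum_ILm_I\lessapprox\delta T(KT)^{-\nu}.
\end{equation}
Take $\delta=K\delta_0$. The part of $u$ that corresponds to $\eta_K$ and to the first term of \eqref{eq:partition}, evaluated at $\tau/t$, is bounded by $m_I$ on $I$. By \eqref{eq:mass}, it contributes $\lessapprox K^{1-\nu}\delta_0T^{1-\nu}$, as required.

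It remains to consider, for each $\delta\in[K\delta_0,1]$, the real function
\[
v(t)=\int\chi_\tau(t)\,t^{i\tau}F(d\tau),\qquad\chi_\tau(t)=\eta_K(\tau)\zeta_\delta(\tau/t).
\]
On $I^*$ we have $\chi_\tau=0$ unless $\tau\in\Omega_I$, and
\begin{equation}\label{eq:chi}
|\chi_\tau^{(j)}|\le C_jL^{-j},\qquad|\chi_\tau-\chi_{\tau'}|\le C|\tau-\tau'|/(\delta Q_0).
\end{equation}
Choose smooth functions $\mathbf 1_I\le\phi_I\le\mathbf 1_{I^*}$ with $|\phi_I^{(j)}|\le C_jL^{-j}$. In Steps 2--4 we prove that
\begin{equation}\label{eq:local}
\sum_n\phi_I(nh)v(nh)^2\lessapprox m_I\bigl(\delta^{-1}V_1(R;I^*)+E\bigr),\qquad E\coloneqq(KT)^{1/2}(\delta T)^{-\nu}.
\end{equation}

2. \emph{Change of step.} We have $v(t)^2=\iint\chi_\tau(t)\chi_{\tau'}(t)t^{i(\tau-\tau')}F(d\tau)F(d\tau')$. Apply Lemma~\ref{l:sums}\,(b) to the amplitude $\phi_I\chi_\tau\chi_{\tau'}$, once with step $h$ and once with step $1$. This gives
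\[
\Bigl|h\sum_n\phi_I(nh)v(nh)^2-\sum_n\phi_I(n)v(n)^2\Bigr|\le C(KT)^{1/2}m_I^2\lessapprox m_IE .
\]

3. \emph{Moving both cutoffs to one factor.} Let $\Gamma=\{|\tau|\ge\delta Q_0/8\}$, which contains $\supp\eta_K$. Put
\[
R_\Gamma(t)=\int_\Gamma t^{i\tau}F(d\tau),\qquad \tilde v(t)=\int\chi_\tau(t)^2\,t^{i\tau}F(d\tau).
\]
Both functions are real, so we have the following form of the IMS localization identity from spectral theory:
\[
\tilde v(t)R_\Gamma(t)-v(t)^2=\frac12\iint_{\Gamma\times\Gamma}\bigl(\chi_\tau(t)-\chi_{\tau'}(t)\bigr)^2t^{i(\tau-\tau')}F(d\tau)F(d\tau').
\]
Write $\sigma=\tau-\tau'$. The amplitude $a=\phi_I(\chi_\tau-\chi_{\tau'})^2$ vanishes unless $\tau$ or $\tau'$ lies in $\Omega_I$. By \eqref{eq:chi}, its total variation is at most $C\min(1,|\sigma|/(\delta Q_0))$. Lemma~\ref{l:sums}\,(a) and (b) give
\[
\Bigl|\sum_na(n)n^{i\sigma}\Bigr|\le\frac{CT}{\delta Q_0}+C(1+|\sigma|)^{1/2}\le C(T+|\sigma|)^{1/2}.
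\]
Since $X$ is $\lambda$-regular and $\nu>\frac12$, it follows that
\[
\Bigl|\sum_n\phi_I(n)\bigl(\tilde v(n)R_\Gamma(n)-v(n)^2\bigr)\Bigr|\le Cm_I\int_\Gamma(KT+|\tau'|)^{1/2}F(d\tau')\lessapprox m_IE .
\]

4. \emph{Use of short memory.} Fix $\tau$ such that $\chi_\tau\not\equiv0$ on $I^*$. For $\tau'\notin\Gamma$, and in particular for $\tau'=0$, we have $d((\tau+\tau')/t)\ge\delta/2$ on $I^*$. Choose an integer $n_I\in I$ and write
\[
R_\Gamma(n)=\bigl(R(n)-R(n_I)\bigr)+R(n_I)-\int_{\mathbb R\setminus\Gamma}n^{i\tau'}F(d\tau').
\]
Multiply by $\phi_I(n)\chi_\tau(n)^2n^{i\tau}$ and sum over $n$. By summation by parts and Lemma~\ref{l:sums}\,(c), the first term gives at most $C\delta^{-1}V_1(R;I^*)$. Since $\delta L\ge T^{2/3}/100$, Lemma~\ref{l:sums}\,(d) with large $m$ bounds the other two terms by $CT^{-\nu}\le CE$. Integration over $\tau\in\Omega_I$ yields
\[
\Bigl|\sum_n\phi_I(n)\tilde v(n)R_\Gamma(n)\Bigr|\le Cm_I\bigl(\delta^{-1}V_1(R;I^*)+E\bigr).
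\]
Together with Steps 2 and 3, this proves \eqref{eq:local}.

5. \emph{Summation.} There are $300K/\delta$ intervals $I$, and each contains $O(L)$ points $nh$. Apply the Cauchy--Schwarz inequality first within each $I$ and then over $I$. By \eqref{eq:local}, \eqref{eq:Rvar}, \eqref{eq:mass} and $\delta\ge K\delta_0$,
\begin{align*}
\Bigl(\sum_{T\le nh\le4T}|v(nh)|\Bigr)^2
&\lessapprox\Bigl(\sum_ILm_I\Bigr)\frac{T^{-\rho}+KE}{\delta}\\
&\lessapprox T^{2-2\nu}\bigl(T^{-\mu}+K^{3/2-2\nu}\delta_0^{-\nu}T^{-1/2}\bigr).
\end{align*}
Here $K^{3/2-2\nu}\le1$. The choice of $\omega$ gives $T^{-\mu}\le\delta_0^2$ and $T^{-1/2}\le\delta_0^{\nu+2}$. So the last expression is at most $2\delta_0^2T^{2-2\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}\,(ii)]
Put $A=T^{b_+-\rho}$, which is comparable to $\delta_0T^{1-\nu}$. By \eqref{eq:Rvar} and Lemma~\ref{l:main} with $h=1$,
\[
|g(T)|+V_1(g;[T,4T])\lessapprox A .
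\]
On $[T,4T]$ we have $|g^{(m)}|\le C(Q_0/T)^m=CT^{-m\eps}$. Lemma~\ref{l:interp} with $m\ge(\rho+1)/\eps$ therefore gives $\int_T^{3T}|g'|\lessapprox A$. Hence the total variation of $t^\rho g(t)$ on $[T,3T]$ is $\lessapprox T^{b_+}$.

Now write $f=t^\rho g+t^\rho u$ and apply Lemma~\ref{l:main} with $h=1/k$. We obtain $V_h(f;[T,3T])\lessapprox T^{b_+}$. Since $\eps$ is arbitrary, summation over dyadic $T$ completes the proof.
\end{proof}

\section{The set of starting points with short memory}\label{s:4}

\begin{thm}\label{thm:sets}
Let $\rho>0$ and $\mathcal A\subset(0,\infty)$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item $\mathcal A=\mathcal S(X)$ for some $X\in\mathcal G_\rho$.
\item $\mathcal A$ is an $F_\sigma$ set, and $k/j\in\mathcal A$ whenever $k\in\mathcal A$ and $j\in\N$.
\item There is $X\in\mathcal V_\rho$ such that $\mathcal S(X)=\mathcal A$ and
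\[
\limsup_{N\to\infty}\frac{\log^2N}{N}\,D_N(k)>0\quad\text{for every }k\notin\mathcal A .
\]
\end{enumerate}
\end{thm}

Thus $(0,1]$, $(0,1)$ and the set of positive rationals all occur. The proof uses a packet that is visible only to steps having a multiple in a prescribed short interval. For $x>0$ and $0<\delta\le1$ put
\[
\Delta=[xe^{-\delta/12},xe^{\delta/12}],\qquad\Delta^*=[xe^{-\delta},xe^{\delta}].
\]

\begin{lemma}\label{l:primes}
There is $c=c(x,\delta)>0$ such that, for every sufficiently large $T$, some function $P=P_{T,\delta,\tau}$ has the following properties.
\begin{enumerate}[(i)]
\item If $h\ge3/T$ and $h\N\cap\Delta^*=\emptyset$, then $V_h(P)\le2+\int|\phi'|$.
\item If $h\in\Delta$, then $V_h(\re P;[T,Te^\delta])\ge cT/\log T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of primes $p$ with $Te^{5\delta/12}\le px\le Te^{7\delta/12}$. By the prime number theorem it has at least $cT/\log T$ elements. Split it into two parts whose sizes differ by at most one. Let $\chi$ be the completely multiplicative function equal to $i$ on the first part, to $-1$ on the second, and to $1$ at all other primes.

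The logarithms of primes are linearly independent over $\mathbb Q$. By Kronecker's theorem there is $\tau$ with $|n^{i\tau}-\chi(n)|\le T^{-2}$ for all $n\le T^2$. Hence, for $h\ge3/T$,
\[
\sum_n\bigl|P(nh)-h^{i\tau}\chi(n)\,|P(nh)|\bigr|\le1 .
\]

(i) If $p\in\mathcal P$ and $jph\in[T,Te^\delta]$, then $jh\in\Delta^*$. So the assumption implies that $\chi(n)=1$ whenever $P(nh)\ne0$. It remains to note that $|P|$ has total variation $\int|\phi'|$.

(ii) Let $p\in\mathcal P$. The prime factors of $p+1$ are at most $(p+1)/2<\min\mathcal P$, so $\chi(p+1)=1$. Also $|P(ph)|=1$ and $|P(ph+h)|=1+o(1)$ as $T\to\infty$. Thus
\[
P(ph)-P(ph+h)=h^{i\tau}(\chi(p)-1)+o(1),
\]
uniformly in $p\in\mathcal P$ and $h\in\Delta$. For $|z|=1$ we have $|\re(z(i-1))|+|\re(2z)|\ge1$. Therefore, for large $T$, the real part of this difference has modulus at least $\frac13$ on one of the two parts of $\mathcal P$.
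\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Clearly (c) implies (a). The function $h\mapsto V_h(f)$ is lower semicontinuous, so \eqref{eq:DV} shows that (a) implies (b).

Assume (b). Write $\mathcal H=\{1/k:k\in\mathcal A\}$ as an increasing union of compact sets $K_m\subset(0,\infty)$. The set $\bigcup_{l\in\N}lK_m$ is closed and contained in $\mathcal H$. Let $U_m$ be its complement in $(1/m,m)$. Cover $U_m$ by countably many intervals $\Delta$ such that $\Delta^*\subset U_m$ and every point lies in only finitely many of the $\Delta^*$. Such a cover is obtained by exhausting $U_m$ with compact sets.

Enumerate the intervals of all these covers as $\Delta_j$, with parameters $x_j,\delta_j$. Choose $T_j$ with $T_{j+1}\ge4T_j$ so large that Lemma~\ref{l:primes} provides a function $P_j$, and that
\[
T_j^\rho\ge\log(2/\delta_j),\qquad 2^{-j}c(x_j,\delta_j)\log T_j\ge1 .
\]
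By Lemma~\ref{l:realize} there is $X\in\mathcal V_\rho$ with $f=\re\sum_j2^{-j}P_j$ on $[3,\infty)$.

If $h\notin\mathcal H$, then $h\in U_m$ for all large $m$. So $h\in\Delta_j$ for infinitely many $j$, and for these $j$ we have $V_h(f;[T_j,eT_j])\ge T_j/\log^2T_j$.

If $h\in\mathcal H$, then $h\in K_{m_0}$ for some $m_0$. The progression $h\N$ misses $U_m$ for $m\ge m_0$ and has finitely many points in each of the other sets $U_m$. So it meets only finitely many $\Delta_j^*$. By Lemma~\ref{l:primes}\,(i) the numbers $V_h(P_j)$ are bounded, and hence $V_h(f)<\infty$. This proves (c).
\end{proof}

A set such as $(0,1]$ cannot occur under a H\"older condition of any order.

\begin{thm}\label{thm:holder}
Let $X\in\mathcal G_\rho$ be $\lambda$-regular for some $\lambda>0$. If $\mathcal S(X)$ contains a nondegenerate interval, then it contains almost every $k>0$.
\end{thm}

\begin{proof}
We may assume that $\lambda<\frac12$. Then $\Phi(s)=f(e^s)$ satisfies
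\begin{equation}\label{eq:holder}
|\Phi(s+y)-\Phi(s)|\le Ce^{\rho s}|y|^{2\lambda},\qquad|y|\le1 .
\end{equation}
Put $\ell_n=\log(1+1/n)$. For any $0<a<b$,
\begin{equation}\label{eq:average}
\int_a^bV_h(f)\,\frac{dh}h=\sum_n\int_{\log na}^{\log nb}|\Phi(s+\ell_n)-\Phi(s)|\,ds .
\end{equation}
By Baire's theorem, $V_h(f)$ is bounded on some interval $[a,b]$, which we fix. It suffices to show that \eqref{eq:average} is finite for every other interval $[a',b']\subset(0,\infty)$.

Choose $\eta>0$ with $e^{3\eta}<b/a$. For large $j$ put $T=e^{j\eta}$ and $I_j=[j\eta,(j+1)\eta]$. Let $\mathcal N_j$ be the set of integers in $[Te^{2\eta}/b,Te^{-\eta}/a]$, and put
\[
w_n=\int_{(j-1)\eta}^{(j+2)\eta}|\Phi(s+\ell_n)-\Phi(s)|\,ds,\qquad A_j=\sum_{n\in\mathcal N_j}w_n .
\]
Then $\sum_jA_j<\infty$ by \eqref{eq:average}. Call a number a \emph{$C$-sum} if it is a sum of at most $C$ terms $\pm\ell_n$ with $n\in\mathcal N_j$ and $w_n\le CA_j/T$.

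\emph{Claim.} For all $r\in\N$ and $C_1>0$ there is $C_2$ such that, for large $j$, every $x$ with $|x|\le C_1T^{-r}$ lies within $C_2T^{-r-1}$ of a $C_2$-sum.

Let $y_n$ be the $r$th forward difference of the logarithm at $n$. It is a sum of $2^{r-1}$ terms $\pm\ell_{n+l}$ with $0\le l<r$. By Markov's inequality, for a suitable $C$, it is a $C$-sum for at least $cT$ values $n\in\mathcal N_j$. The $y_n$ are of size $O(T^{-r})$ and form a monotone sequence with gaps at least $cT^{-r-1}$. So the union $Z$ of the intervals $[y_n,y_n+T^{-r-1}]$ over these values of $n$ has measure at least $c'T^{-r}$.

For $q\in\N$ the sets $Z+lx/q!$, $0\le l\le q$, lie in an interval of length $C'T^{-r}$, where $C'$ does not depend on $q$. If $q>C'/c'$, two of them meet. Then $|lx/q!-(y_n-y_{n'})|\le T^{-r-1}$ for some $1\le l\le q$ and some $C$-sums $y_n,y_{n'}$. Multiplication by the integer $q!/l$ proves the claim.

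Fix $r_0$ with $2\lambda r_0\ge\rho+2$, and apply the claim for $r=1,\dots,r_0-1$ in turn. Every $x=O(1/T)$ is then a $C$-sum plus an error $O(T^{-r_0})$. All partial sums of this $C$-sum are $O(1/T)$. The triangle inequality and \eqref{eq:holder} therefore give
\[
\int_{I_j}|\Phi(s+x)-\Phi(s)|\,ds\le CA_j/T+CT^{-2}.
\]
In \eqref{eq:average} for $[a',b']$, the interval $I_j$ is met only by terms with $n$ of order $T$. It therefore contributes at most $C(A_j+e^{-j\eta})$, which is summable in $j$.
\end{proof}

\begin{appendix}
\section{Self-similar processes with prescribed covariance}\label{s:A}

Fix an integer $M>\rho+3$ and put $\psi(\sigma)=(1+|\sigma|)^{-M}$.

\begin{definition}
A complex function $q\in C_c^\infty((3,\infty))$ is a \emph{packet} of mass $a>0$, width $B\ge1$ and centre $\tau\in\mathbb R$ if
\begin{equation}\label{eq:packet}
\Bigl|\int q(e^s)e^{-\rho s-i\sigma s}\,ds\Bigr|\le\frac aB\,\psi\Bigl(\frac{\sigma-\tau}B\Bigr),\qquad\sigma\in\mathbb R .
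\end{equation}
\end{definition}

For $q=P_{T,\delta,\tau}$ the left-hand side equals $\delta T^{-\rho}|\int\phi(x)e^{-\rho\delta x}e^{i\delta(\tau-\sigma)x}dx|$. So this function is a packet of mass $CT^{-\rho}$, width $1/\delta$ and centre $\tau$.

\begin{lemma}\label{l:realize}
Let $q_j$ be at most countably many packets with parameters $a_j,B_j,\tau_j$, and let $\sum_j\sqrt{a_j\log(2B_j)}<\infty$. Then there is $X\in\mathcal V_\rho$ such that $f=\re\sum_jq_j$ on $[3,\infty)$ and $F$ has a density not exceeding
\begin{equation}\label{eq:density}
C\psi(\sigma)+C\sum_j\sum_\pm\frac{a_j}{B_j}\,\psi\Bigl(\frac{\sigma\pm\tau_j}{B_j}\Bigr).
\end{equation}
Suppose in addition that $0<2\lambda\le\rho+1$ and that, for every $A\ge1$, the packets with $A\le|\tau_j|+B_j<2A$ have total mass at most $CA^{-2\lambda}$. Then $X$ is $\lambda$-regular.
\end{lemma}

\begin{proof}
Let $\psi_1$ be the convolution of $\psi$ with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Then $c\psi\le\psi_1\le C\psi$. A stationary Gaussian process $U$ with spectral density $\psi_1$ has a continuous version, and its covariance vanishes at lags $|s|\ge1$. If $\bar U$ is an independent copy of $U$, the same holds for
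\[
U_j(s)=\sqrt{a_j}\,\bigl(U(B_js)\cos\tau_js+\bar U(B_js)\sin\tau_js\bigr).
\]
This process has spectral density $\Psi_j(\sigma)=\frac{a_j}{2B_j}\sum_\pm\psi_1((\sigma\pm\tau_j)/B_j)$.

By \eqref{eq:packet} and Fourier inversion,
\[
p_j(s)\coloneqq e^{-\rho|s|}\re q_j(e^{|s|})=\int e^{i\sigma s}\pi_j(\sigma)\,d\sigma ,
\]
where $\pi_j$ is real and even, and $|\pi_j|\le C_0\Psi_j$ with $C_0$ independent of $j$. Let $Y_j$ be stationary Gaussian processes with spectral densities $C_0\Psi_j+\pi_j$, independent of each other and of $U$. They have continuous versions, since their second spectral moments are finite. The covariance of $Y_j$ equals $p_j(s)$ for $s\ge1$.

Adding to $Y_j$ an independent process with spectral density $C_0\Psi_j-\pi_j$ gives the law of $\sqrt{2C_0}\,U_j$. By Jensen's inequality,
\[
\ME\sup_{[0,1]}|Y_j|\le C\sqrt{a_j}\,\ME\sup_{[0,B_j]}|U|\le C\sqrt{a_j\log(2B_j)} .
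\]
The last step is a union bound over unit intervals, using the Gaussian tail of $\sup_{[0,1]}|U|$. So $Y=U+\sum_jY_j$ converges locally uniformly almost surely, and $\ME\sup_{[0,1]}|Y|<\infty$.

Put $X_t=t^\rho Y_{\log t}$ and $X_0=0$. This process is continuous at $0$, because $\sum_ne^{-\rho n}\sup_{[-n-1,-n]}|Y|$ has finite mean. It has the required covariance, and its spectral density is bounded by \eqref{eq:density}.

This density is also at least $c\psi$, so its logarithm is integrable against $d\sigma/(1+\sigma^2)$. By Karhunen's theorem \cite{Karhunen}, this condition implies that $Y_s=\int_{-\infty}^sg(s-x)\,dW^*_x$ for some $g\in L^2(0,\infty)$ and a two-sided Wiener process $W^*$. A change of variables, as in \cite[Theorem~2.1]{Yazigi}, gives $X\in\mathcal V_\rho$ with $G(x)=x^{-1/2}g(-\log x)$.

Finally, under the additional assumption, \eqref{eq:density} gives for $Q\ge1$
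\[
F(|\sigma|>Q)\le CQ^{1-M}+C\sum_{A=1,2,4,\dots}A^{-2\lambda}\min\bigl(1,(A/Q)^{M-1}\bigr)\le CQ^{-2\lambda}.\qedhere
\]
\end{proof}

\section{Interpolation and exponential sums}\label{s:B}

The estimates of this appendix are standard. We give them in the form used above.

\begin{lemma}\label{l:interp}
Let $m\ge2$, $h>0$, $n\in\N$ and $J=[nh,(n+m-1)h]$. For real $g\in C^m(J)$,
\[
\int_{nh}^{nh+h}|g'|\le C(m,h)\Bigl(V_h(g;J)+\int_J|g^{(m)}|\Bigr).
\]
\end{lemma}

\begin{proof}
Let $p$ be the polynomial of degree less than $m$ that agrees with $g$ at the $m$ points of $J\cap h\N$. Then $\sup_J|p'|\le CV_h(g;J)$. By Rolle's theorem, each derivative of $g-p$ of order less than $m$ has a zero in $J$. Successive integration gives $\sup_J|g'-p'|\le C\int_J|g^{(m)}|$.
\end{proof}

Recall that $d(x)$ is the distance from $x$ to $2\pi\mathbb Z$.

\begin{lemma}\label{l:sums}
Let $T\ge1$, $\sigma\in\mathbb R$ and $\delta>0$. Let $a$ be a smooth function supported in an interval $J\subset[T/2,5T]$ of length $L$, and put $\|a\|=\int|a'|$.
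\begin{enumerate}[(a)]
\item $\bigl|\int a(t)t^{i\sigma}dt\bigr|\le C\|a\|\,T/(1+|\sigma|)$.
\item $\bigl|h\sum_na(nh)(nh)^{i\sigma}-\int a(t)t^{i\sigma}dt\bigr|\le C(h)\|a\|(1+|\sigma|)^{1/2}$ for every $h>0$.
\item If $d(\sigma/t)\ge\delta$ on $J$, then $\bigl|\sum_{n\in J}n^{i\sigma}\bigr|\le C/\delta$.
\item If $d(\sigma/t)\ge\delta$ on $J$, $|\sigma|L\le\delta T^2$, and $|a^{(j)}|\le C_jL^{-j}$ for all $j\ge0$, then $\bigl|\sum_na(n)n^{i\sigma}\bigr|\le C'_mL(\delta L)^{-m}$ for every integer $m\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by integration by parts.

For (b) it suffices to treat the indicator of a subinterval of $J$ in place of $a$. If $|\sigma|\le T/h$, the phase $\frac\sigma{2\pi}\log n$ has a monotone derivative of modulus at most $\frac12$. In this case the sum and the integral differ by $O(1)$ \cite[Lemma~4.8]{Titchmarsh}. If $|\sigma|>T/h$, the integral is $O(1)$. The second derivative of the phase is of order $\Lambda=|\sigma|/T^2$, so van der Corput's estimate \cite[Theorem~5.9]{Titchmarsh} bounds the sum by $C(T\Lambda^{1/2}+\Lambda^{-1/2})\le C|\sigma|^{1/2}$.

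Part (c) is the Kusmin--Landau inequality \cite[Theorem~2.1]{GK}.

For (d), Poisson summation turns the sum into $\sum_{l\in\mathbb Z}\int a(t)e^{i(\sigma\log t-2\pi lt)}dt$. Let $d_l=\min_{t\in J}|\sigma/t-2\pi l|\ge\delta$. After $J$ is rescaled to unit length, the phase has first derivative of modulus at least $d_lL$. Its higher derivatives are $O(|\sigma|L^2/T^2)=O(d_lL)$. Integrating by parts $m$ times bounds the $l$th term by $CL(d_lL)^{-m}$. It remains to note that $\sum_ld_l^{-m}\le C\delta^{-m}$.
\end{proof}
\end{appendix}

\end{document}
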